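\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\supp}{\mathrm{supp}\,}

\title{Regret Tails with Partial Monitoring\\ A Classification of the Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In every finite game with partial monitoring, Perchet's algorithm keeps the average internal regret below $O(n^{-1/3}\sqrt{\ln(1/\delta)})$ with probability $1-\delta$, for all $\delta$ at once. We determine, game by game, how far this bound can be improved. The answer depends only on the \textsl{depth} $\kappa$ of the game, defined by an iterated elimination of actions. For finite $\kappa$, the best factor in front of $\sqrt{\ln(1/\delta)}$ is of exact order $n^{-(2^\kappa-1)/(2^{\kappa+1}-1)}$. For infinite $\kappa$ it is $O(n^{-1/2})$. Every depth occurs, and $n^{-1/3}$ is optimal precisely at depth one.

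We also characterize all achievable tails up to logarithmic factors. Finally, we exhibit a game with five actions whose minimax rate cannot be reached with any power of $\ln(1/\delta)$.

\bigskip
\noindent\textsl{Key Words:} Repeated games, Regret, Partial Monitoring, Calibration, Lower bounds, Tail bounds
\end{abstract}

Rustichini \cite{Rus} extended regret to repeated games in which the forecaster sees only random signals. Lehrer \& Solan \cite{LS} defined internal regret in these games by sorting the stages according to the law of the action. Perchet \cite{Per} obtained the optimal worst-case rate for both notions. By his Theorem 2.10, every finite game has a strategy whose average regret at stage $n$ is, with probability at least $1-\delta$, at most
\begin{equation}\label{perchet}
C\,n^{-1/3}\sqrt{\ln(1/\delta)}.
\end{equation}
(His statement has a second term $n^{-2/3}\ln(1/\delta)$, which can be absorbed because regret is bounded.) The strategy does not depend on $\delta$, so (\ref{perchet}) is a sub-Gaussian bound on the whole upper tail. His Theorem 2.8 replaces $n^{-1/3}$ by $n^{-1/2}$ when the signals do not depend on the forecaster's action. The exponent $1/3$ is tight in the worst case, by a lower bound of Cesa-Bianchi, Lugosi \& Stoltz \cite{CLS} for one particular game.

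Later work has studied the \textsl{expected} regret game by game. Bart\'ok, Foster, P\'al, Rakhlin \& Szepesv\'ari \cite{BFPRS} classified finite games for the regret against the best action, and Foster \& Rakhlin \cite{FR} treated the corresponding internal regret. For Rustichini's regret, Lattimore \cite{Lat} expressed the minimax exponent through an information ratio and found a game with rate $n^{-3/7}$, up to subpolynomial factors.

These results do not say when (\ref{perchet}) can be improved, because light tails have a cost. Gerchinovitz \& Lattimore \cite{GL} proved that no bandit strategy achieves $n^{-1/2}\ln^\theta(1/\delta)$ for all $\delta$ with $\theta<1$. Following Fan \& Glynn \cite{FG}, Simchi-Levi, Zheng \& Zhu \cite{SZZ} found the trade-off between expectation and tail for stochastic bandits. We know of no corresponding result for general games with partial monitoring.

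\medskip

Our main result, Theorem \ref{main}, shows that the best rate in (\ref{perchet}) is either $O(n^{-1/2})$ or exactly of one of the orders
\[ n^{-1/3},\quad n^{-3/7},\quad n^{-7/15},\quad n^{-15/31},\ \ldots \]
It also says which one, through the number of rounds survived by an elimination procedure on the actions. The lower bound concerns external regret against i.i.d.\ outcomes, with a known horizon. The upper bound concerns internal regret against an adaptive Nature, with an unknown horizon. They match up to a constant.

One may hope to recover the minimax rate by accepting a larger power of $\ln(1/\delta)$, as is the case for bandits. Theorem \ref{heavy} shows that this can fail for every power. In a game with five actions and minimax rate $n^{-3/7}$, the best rate compatible with $\ln^\theta(1/\delta)$ is $n^{-(3\theta-1)/(7\theta-2)}$ for each $\theta\geq1/2$, both up to logarithmic factors.

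\medskip

Section 1 gives the model and the calibration procedure behind our upper bounds. Section 2 defines the depth and proves the classification. Section 3 deals with arbitrary tails and contains the example. Section 4 collects some remarks, and two technical lemmas are proved in the Appendix.

\section{Partial monitoring and calibration}
\subsection{Model and definitions}

A game consists of finite sets $\I$, $\J$, $\mathcal S$ of actions, outcomes and signals (of sizes $I,J,S$), a payoff $\rho:\I\times\J\to\mathbb R$ and a map $\mathbf s:\J\to\Delta(\mathcal S)^{\I}$. Both are extended linearly. The elements of the polytope $\F=\mathbf s(\Delta(\J))$ are called \textsl{flags}. For a flag $f$, the law of the signal under action $i$ is $f^i=(f^{is})_{s}$.

At stage $t$, the forecaster draws a law $z_t\in\Delta(\I)$ and then an action $i_t\sim z_t$. Nature simultaneously chooses $j_t$, knowing the whole past. The forecaster gets $\rho_t=\rho(i_t,j_t)$ but observes only a signal $s_t\sim f_t^{i_t}$, where $f_t=\mathbf s(j_t)$. Put
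\[ W(x,f)=\min_{y\in\Delta(\J):\,\mathbf s(y)=f}\rho(x,y),\qquad V(f)=\max_{x\in\Delta(\I)}W(x,f), \]
and define the \textsl{gap} $G(x,f)=V(f)-W(x,f)$. It is nonnegative and convex in $x$, and $x$ is a \textsl{best response} to $f$ when $G(x,f)=0$.

Bars denote averages up to stage $n$; in particular $\bar\imath_n\in\Delta(\I)$ is the empirical distribution of the actions. Averages over $N_n(z)=\{t\le n;\ z_t=z\}$ are written $\bar f_n(z)$ and $\bar\rho_n(z)$.

\begin{definition}[Rustichini \cite{Rus}; Lehrer \& Solan \cite{LS}]
The external and internal regrets at stage $n$ are
\[ R_n=V(\bar f_n)-\bar\rho_n,\qquad
\mathcal R_n=\sum_z\frac{|N_n(z)|}{n}\Big(V(\bar f_n(z))-\bar\rho_n(z)\Big)^+ .\]
\end{definition}
Since $V$ is convex, $R_n\le\mathcal R_n$. We sum over the laws where \cite{Per} takes a maximum. Our strategies will draw their laws from a fixed finite set, without perturbing them.

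It is convenient to write $\lambda=\ln(1/\delta)$. A \textsl{profile} is a nondecreasing function $r:[1,\infty)\to[0,\infty)$.

\begin{definition}
A strategy has \textsl{internal profile} $r$ at stage $n$ if $\PP(\mathcal R_n>r(\lambda))\le e^{-\lambda}$ for every $\lambda\ge1$ and every strategy of Nature. It has \textsl{external profile} $r$ if $\PP(R_n>r(\lambda))\le e^{-\lambda}$ for every $\lambda\ge 1$ whenever the outcomes are i.i.d.

For $\theta>0$, $\Int_n(\theta)$ is the infimum of those $\varepsilon$ for which some strategy has internal profile $\varepsilon\lambda^\theta$ at stage $n$. The quantity $\Ext_n(\theta)$ is defined likewise.
\end{definition}
Thus $\Ext_n(\theta)\le\Int_n(\theta)$, and (\ref{perchet}) corresponds to $\theta=1/2$.

Throughout, $c$ and $C$ are positive constants that depend only on the game and on $\theta$, and may change from line to line. The norm is the supremum norm, and inequalities between flags are coordinatewise. A \textsl{box} is a set $Q=\prod_{i,s}[-q^{is},q^{is}]$ with $q^{is}\ge0$, and we write
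\[ G(x,f;Q)=\max\{G(x,g);\ g\in\F\cap(f+Q)\}. \]

\begin{lemma}\label{geo}
\begin{itemize}
\item[i)] $V$ and $W(x,\cdot)$ are convex, piecewise affine and $C$-Lipschitz on $\F$.
\item[ii)] There is a finite set $X\subset\Delta(\I)$, containing the pure actions, such that each $x$ is a convex combination $\sum_{z\in X}p_zz$ with $G(x,f)=\sum_zp_zG(z,f)$ for all $f\in\F$. We denote by $\mathcal L$ the set of barycenters of the nonempty subsets of $X$.
\item[iii)] If $f,g\in\F$, $\epsilon\geq 0$ and $|g^{is}-f^{is}|\le q^{is}+\epsilon$ for all $i,s$, then $G(x,g)\le G(x,f;Q)+C\epsilon$.
\item[iv)] Consider $k\geq 1$ conditions on $f$, each of the form $f^{is}\le\gamma$ or $G(z,f;Q)\le\gamma$ with $z\in\mathcal L$. Then $\F$ can be partitioned into at most $Ck^{IS}$ convex cells, on each of which every condition is always true or always false.
\end{itemize}
\end{lemma}
The proof is in Appendix \ref{appgeo}. The first two points are known; see \cite[Appendix]{Per} and Mannor, Perchet \& Stoltz \cite{MPS}.

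\subsection{Calibration with unequal precisions}

As in \cite{Per}, the forecaster will predict the flag and then act on the prediction. Here, however, each component $f^i$ must be predicted as precisely as the number of plays of $i$ allows, and these numbers have different orders of magnitude.

A \textsl{scheme} over $n$ stages specifies, for each $t\le n$, a distribution $p_t\in\Delta(\mathcal L)$ as a function of predictions $\pi_1,\ldots,\pi_t\in\F$. The forecaster draws $\pi_t$ and then $z_t\sim p_t$. Given the predictions, his action has law $x_t=\sum_zp_t(z)z$.

A \textsl{test} consists of a pair $(i,s)$, weights $\phi_t\in[0,1]$ that are functions of $\pi_1,\ldots,\pi_t$, and a number $v>0$ such that $\sum_{t\le n}\phi_tx_t^i\pi_t^{is}\le v$ for every sequence of predictions.

\begin{proposition}\label{calib}
Given a scheme and $T$ tests, the predictions can be drawn so that the following holds for every strategy of Nature and every $\lambda\ge1$. With probability at least $1-e^{-\lambda}$, for all tests and all $n'\le n$,
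\[ \Big|\sum_{t\le n'}\phi_tx_t^i\,(f_t^{is}-\pi_t^{is})\Big|\le C\big(\sqrt{v\lambda'}+\lambda'\big),\qquad\text{where }\lambda'=\lambda+\ln T. \]
\end{proposition}
The proof combines Hart's minimax argument for calibration (see Foster \& Vohra \cite{FV}) with the defensive forecasting of Vovk, Takemura \& Shafer \cite{VTS}.

\medskip
\noindent\textbf{Proof.} For a test, let $\xi_t=\phi_t\mathbf 1\{i_t=i,s_t=s\}$, $a_t=\phi_tx_t^if_t^{is}$ and $b_t=\phi_tx_t^i\pi_t^{is}$. For $|\eta|\le1$, set
\[ Y_t(\eta)=\exp\sum_{u\le t}\big(\eta\xi_u-(e^\eta-1)a_u\big),\qquad
Z_t(\eta)=\exp\sum_{u\le t}\big(\eta\xi_u-(e^\eta-1)b_u\big). \]
Let $\eta_k=\min\{1,\sqrt{k/v}\}$ for $k\ge1$. Let $Y_t$ and $Z_t$ be the mixtures of these processes over all tests and all $\eta=\pm\eta_k$, with weights $2^{-k}/(2T)$. The forecaster observes $Z_t$.

A variable $\xi\in[0,1]$ satisfies $\EE e^{\eta\xi}\le\exp((e^\eta-1)\EE\xi)$. Hence $Y_t$ is a supermartingale, however the predictions are drawn.

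At stage $t$, consider the finite zero-sum game where the forecaster picks $\pi_t$ in a $1/n$-grid of $\F$, Nature picks $j_t$, and the loss is the conditional expectation of $Z_t$. Against a mixed action $y$, a prediction within $1/n$ of $\mathbf s(y)$ has loss at most $e^{2/n}Z_{t-1}$, by the same inequality. By the minimax theorem, some mixed prediction has loss at most $e^{2/n}Z_{t-1}$ against every $j_t$. The forecaster uses it, so $e^{-2t/n}Z_t$ is a supermartingale.

By the maximal inequality, with probability at least $1-e^{-\lambda}$, both $Y_t$ and $Z_t$ stay below $2e^{\lambda+2}$ up to stage $n$. Take $\eta=\eta_k$ with $k=\lceil\lambda'\rceil$. Then $\ln Y_{n'}(\pm\eta)$ and $\ln Z_{n'}(\pm\eta)$ are at most $C\lambda'$ for every test. With $a=\sum_{t\le n'}a_t$ and $b=\sum_{t\le n'}b_t\le v$,
\begin{align*}
\ln Z_{n'}(\eta)+\ln Y_{n'}(-\eta)&=(1-e^{-\eta})(a-e^\eta b),\\
\ln Z_{n'}(-\eta)+\ln Y_{n'}(\eta)&=(e^{\eta}-1)(e^{-\eta}b-a).
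\end{align*}
Therefore $|a-b|\le2\eta v+C\lambda'/\eta\le C(\sqrt{v\lambda'}+\lambda')$. $\hfill\Box$

\medskip

For a set $E$ of stages and $z\in\mathcal L$, put
\[ w(E,z)=\sum_{t\in E}p_t(z),\qquad f(E,z)=\frac{\sum_{t\in E}p_t(z)f_t}{w(E,z)}, \]
and let $\Phi(E)=\sum_zw(E,z)\,G\big(z,f(E,z)\big)$, omitting the terms with $w(E,z)=0$.

\begin{lemma}\label{split}
For $\lambda\geq 1$, with probability at least $1-e^{-\lambda}$, every partition $\mathcal E$ of $\{1,\ldots,n\}$ satisfies
\[ n\mathcal R_n\le\sum_{E\in\mathcal E}\Phi(E)+C\min\{n,\sqrt{n\lambda}\}. \]
\end{lemma}
\textbf{Proof.} Extend $y\mapsto V(\mathbf s(y))-\rho(z,y)$ to a positively homogeneous function $\Psi_z$ on $\mathbb R_+^{\J}$. It is a maximum of finitely many linear forms, so it is Lipschitz and subadditive. With $(e_j)$ the canonical basis, the cumulative regret on $N_n(z)$ equals
\[ \Psi_z\Big(\sum_{t\le n}\mathbf 1\{z_t=z\}e_{j_t}\Big)+\sum_{t\le n}\mathbf 1\{z_t=z\}\big(\rho(z,j_t)-\rho_t\big). \]
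By the Hoeffding--Azuma inequality, we may drop the second sum and replace $\mathbf 1\{z_t=z\}$ by $p_t(z)$ in the first, for all $z$, at the stated cost. We conclude by subadditivity, since $\Psi_z(\sum_{t\in E}p_t(z)e_{j_t})\le w(E,z)G(z,f(E,z))$ and the right side is nonnegative. $\hfill\Box$

\section{Sub-Gaussian regret}
\subsection{The depth of a game}

Let $f\in\F$ and $A\subset\I$. Denote by $BR(f|A)$ the set of $x$ that are best responses to every flag $g$ with $g^i=f^i$ for all $i\in A$. These are the laws whose optimality can be verified from the signals of $A$ alone.

Equivalently, $G(x,f;Q)=0$ for the box with $q^{is}=\mathbf 1\{i\notin A\}$. So Lemma \ref{geo} iii) gives
\begin{equation}\label{verify}
G(x,g)\le C\max_{i\in A}\|g^i-f^i\|\qquad\text{for } x\in BR(f|A),\ g\in\F.
\end{equation}

\begin{definition}
Let $A_0(f)=\I$, and let $A_{k+1}(f)$ be the union of the supports of the elements of $BR(f|A_k(f))$. The depth of the flag $f$ and the depth of the game are
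\[ \kappa(f)=\sup\{k;\ A_k(f)\ne\emptyset\},\qquad\kappa=\min_{f\in\F}\kappa(f). \]
\end{definition}
In words, we first keep the actions used by best responses. We then keep those used by best responses that the remaining actions can verify, and we repeat.

Since $BR(f|A)$ grows with $A$, the sets $A_k(f)$ decrease. Also $A_1(f)\ne\emptyset$, so $\kappa\in\{1,\ldots,I-1\}\cup\{\infty\}$. The first verification step is familiar from structured bandits; see Graves \& Lai \cite{GrL} and the self-identifiability of Slivkins, Xu \& Zuo \cite{SXZ}.

\begin{example}
If the signals do not depend on the action, every nonempty $A$ determines the flag, and $\kappa=\infty$. In the two-armed bandit with Bernoulli means $u_2<u_1<1$, we have $A_1=\{1\}$ and $A_2=\emptyset$, so $\kappa=1$. The label efficient game \cite[Example 2.1]{Per} also has depth one.
\end{example}

\begin{example}[A game of depth $d$]\label{chain}
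In the game $\Gamma_d$, $\J=\{-1,0,1\}^d$ and $\mathcal S=\{-1,1\}$. An action \textsl{reads} coordinate $k$ if its signal has mean $j_k$, and is \textsl{blind} if its signal is a fair coin. The payoff is $\rho(i,j)=\sum_k|j_k|-L_i(j)$, and the actions are as follows.
\begin{itemize}
\item Action $o$ has $L_o=1$ and reads coordinate $1$.
\item For $1\le k\le d$, the bet $a_k^\pm$ has $L_{a_k^\pm}(j)=\max\{0,\mp j_k\}$. It reads coordinate $k+1$ if $k<d$, and is blind if $k=d$.
\end{itemize}
A flag is identified with the mean $u\in[-1,1]^d$ of the outcome. Each payoff is a constant plus a nonnegative combination of the positive and negative parts of the $j_k$. Given $u$, the means of all these parts are minimized together when no $j_k$ takes both signs. Hence $V(u)=\sum_k|u_k|$ and
\begin{equation}\label{gapchain}
G(x,u)=\sum_ix^iL_i(u).
\end{equation}
By induction, for $k\ge1$, $A_k(u)$ consists of the bets $a_l^\pm$ with $l\ge k$ that have zero loss at $u$. So the depth is $d$.
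\end{example}

For $0<\theta\le1/2$, write $\beta_k=1+\theta+\cdots+\theta^k$ and $\beta_\infty=1/(1-\theta)$.

\begin{theorem}\label{main}
Consider a finite game of depth $\kappa$. Let $0<\theta\le1/2$ and $\varepsilon_n=n^{1/\beta_\kappa-1}$.
\begin{itemize}
\item[i)] If $\kappa<\infty$, then $\Ext_n(\theta)\ge c\,\varepsilon_n$ for all large $n$.
\item[ii)] There is a strategy, with laws in the finite set $\mathcal L$, that has internal profile $C\varepsilon_n\lambda^\theta$ at every stage $n$.
\end{itemize}
In particular, for finite $\kappa$, both $\Ext_n(1/2)$ and $\Int_n(1/2)$ are
\[ \Theta\Big(n^{-\frac{2^\kappa-1}{2^{\kappa+1}-1}}\Big), \]
and for infinite $\kappa$ they are $O(n^{-1/2})$.
\end{theorem}

So the rate in (\ref{perchet}) is optimal if and only if $\kappa=1$, and the bound of \cite[Theorem 2.8]{Per} extends exactly to the games of infinite depth. For the bandit, point i) is essentially contained in \cite{GL,SZZ}.

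The exponents come from a recursion. With a cumulative regret budget $M\lambda^\theta$, a law verified by $m$ observations can be played about $Mm^\theta$ times. For $\theta=1/2$, the same recursion governs batched bandits (Perchet, Rigollet, Chassang \& Snowberg \cite{PRCS}). Both halves of the proof use the next lemma.

\begin{lemma}\label{alt}
Fix $f\in\F$ and $k\ge0$, and write $A_k=A_k(f)$.
\begin{itemize}
\item[i)] If $A_{k+1}\ne\emptyset$, some $z\in\mathcal L\cap BR(f|A_k)$ has support $A_{k+1}$.
\item[ii)] There are $c_f>0$ and a set $\mathcal G_k$ of at most $|X|$ flags $g$, each satisfying $g\ge c_ff$ and $g^i=f^i$ for $i\in A_k$, such that
\[ c_f\sum_{i\notin A_{k+1}}x^i\le\sum_{g\in\mathcal G_k}G(x,g)\qquad\text{for all }x\in\Delta(\I). \]
\end{itemize}
\end{lemma}
\textbf{Proof.} Let $X'=X\cap BR(f|A_k)$. By Lemma \ref{geo} ii), the convex set $BR(f|A_k)$ is the convex hull of $X'$. The barycenter of $X'$ proves i).

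For each $z\in X\setminus X'$, choose a flag $g$ that agrees with $f$ on $A_k$ and has $G(z,g)>0$. Moving $g$ slightly towards $f$ preserves both properties and makes $g$ dominate a positive multiple of $f$. These flags form $\mathcal G_k$. Decompose $x$ as in Lemma \ref{geo} ii). For $c_f$ small enough,
\[ \sum_{g\in\mathcal G_k}G(x,g)\ge c_f\sum_{z\notin X'}p_z\ge c_f\sum_{i\notin A_{k+1}}x^i, \]
because the elements of $X'$ are supported in $A_{k+1}$. $\hfill\Box$

\subsection{The lower bound}

Against i.i.d.\ outcomes of law $y$, the law of the forecaster's draws and signals depends only on $f=\mathbf s(y)$. We denote it by $\PP_f$. Define the weighted squared Hellinger distance
\[ D(x,f,g)=\sum_ix^i\sum_s\big(\sqrt{f^{is}}-\sqrt{g^{is}}\big)^2 . \]
The following lemma, proved in Appendix \ref{appchange}, says that play under $f$ must also be good for every flag that it fails to distinguish from $f$.

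\begin{lemma}\label{change}
Suppose that a strategy has external profile $r$ at stage $n$. Let $f,g\in\F$ satisfy $f\le Kg$ with $K\ge e$. Let $t\ge1$, $0<\eta<1$ and $\lambda=C\big(t+\ln(1/\eta)\big)\ln K$. Then
\[ \PP_f\Big(nD(\bar\imath_n,f,g)\le t\ \text{ and }\ G(\bar\imath_n,g)>r(\lambda)+\sqrt{\lambda/n}\Big)<\eta . \]
\end{lemma}

\begin{proposition}\label{lower}
Suppose that $\kappa<\infty$ and that a strategy has external profile $r$ at stage $n$. Define $t_0=1$ and
\[ t_{k+1}=\min\Big\{n,\ C\big(n\,r(Ct_k)+\sqrt{nt_k}\big)\Big\}. \]
If the constant $C$ is large enough, then $t_{\kappa+1}=n$.
\end{proposition}
\textbf{Proof.} Fix, once for the game, a flag $f$ of depth $\kappa$. Let $U_k$ be the number of stages up to $n$ whose action lies outside $A_k(f)$. Then $U_0=0$ and $U_{\kappa+1}=n$. Lemma \ref{alt} ii) gives
\[ nD(\bar\imath_n,f,g)\le2U_k\quad(g\in\mathcal G_k),\qquad
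U_{k+1}\le C\sum_{g\in\mathcal G_k}nG(\bar\imath_n,g). \]
Apply Lemma \ref{change} to each $g\in\mathcal G_k$, with $t=2t_k$, $\eta=1/((\kappa+2)|X|)$ and a constant $K$. We obtain
\[ \PP_f\big(U_k\le t_k\text{ and }U_{k+1}>t_{k+1}\big)\le\frac1{\kappa+2}\qquad(0\le k\le\kappa). \]
With positive probability, none of these $\kappa+1$ events occurs. In that case $U_k\le t_k$ for every $k\le\kappa+1$, and so $n\le t_{\kappa+1}$. $\hfill\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{main} i).} Let $r(\lambda)=\varepsilon\lambda^\theta$ be an external profile, and put $M=\max\{n\varepsilon,n^{1-\theta}\}$. Since $t_k\le n$, we have $\sqrt{nt_k}\le n^{1-\theta}t_k^\theta$. Hence $t_{k+1}\le CMt_k^\theta$, and Proposition \ref{lower} yields $n\le(CM)^{\beta_\kappa}$. As $1/\beta_\kappa>1-\theta$, this forces $n\varepsilon\ge cn^{1/\beta_\kappa}$ for large $n$. $\hfill\Box$

\subsection{An optimal algorithm}

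\textbf{Proof of Theorem \ref{main} ii).} We first fix the horizon $n$ and put $M=n^{1/\beta_\kappa}$.

\smallskip
\textsl{Finite depth.} A \textsl{chain} is a sequence $z(0),\ldots,z(\kappa)$ in $\mathcal L$ with $z(0)$ uniform on $\I$. It \textsl{fits} $f$ if $z(k)\in BR(f|\supp z(k-1))$ for $1\le k\le\kappa$. By Lemma \ref{alt} i), every flag is fitted by some chain. By Lemma \ref{geo} iv), $\F$ has a finite partition into convex cells, each with a chain that fits all its flags. This partition does not depend on $n$.

Let $m_k=M^{\beta_k}$, so that $m_0=M$, $m_k=Mm_{k-1}^\theta$ and $m_\kappa=n$. When the prediction falls in a cell $P$, the scheme draws $k$ with probability proportional to $m_k$ and uses the law $z(k)$ of the chain of $P$. This probability lies between $m_k/((\kappa+1)n)$ and $m_k/n$. The resulting mixed action $x$ therefore satisfies
\begin{equation}\label{plays}
nx^i\ge c\,m_{k-1}\qquad\text{for }i\in\supp z(k-1).
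\end{equation}

For each $P,i,s$, use the test $\phi_t=\mathbf 1\{\pi_t\in P\}$ with $v=nx^i$. Let $E$ be the set of visits to $P$ up to some stage $n'\le n$. Let $g$ and $f$ be the averages of $f_t$ and of $\pi_t$ over $E$. By convexity, $f\in P$. On the event of Proposition \ref{calib},
\begin{equation}\label{precision}
|E|\,\|g^i-f^i\|\le Cn\min\Big\{1,\sqrt{\frac{\lambda}{nx^i}}+\frac{\lambda}{nx^i}\Big\}\le Cn\Big(\frac{\lambda}{nx^i}\Big)^\theta .
\end{equation}
Since $p_t$ is constant on $E$, equations (\ref{verify}), (\ref{plays}) and (\ref{precision}) give
\[ \Phi(E)\le\sum_{k=0}^\kappa\frac{m_k}{n}|E|\,G(z(k),g)\le CM+C\sum_{k=1}^\kappa m_k\Big(\frac{\lambda}{m_{k-1}}\Big)^\theta\le CM\lambda^\theta . \]

\textsl{Infinite depth.} For every $f$, the sets $A_k(f)$ stabilize at a nonempty set. Lemma \ref{alt} i) then provides $z\in\mathcal L$ with $z\in BR(f|\supp z)$. Partition $\F$ into finitely many convex cells, each with one such $z$ valid throughout, and use $z$ whenever the prediction is in that cell. The same tests, for $i\in\supp z$, give (\ref{precision}) with $x^i\ge c$. Hence $\Phi(E)\le Cn^{1-\theta}\lambda^\theta=CM\lambda^\theta$.

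\smallskip
\textsl{Unknown horizon.} Restart this strategy on blocks of lengths $1,2,4,\ldots$ Suppose that stage $n$ lies in the block of length $2^B\le n$. In the block of length $2^b$, use the bound above with $\lambda_b=\lambda+B-b+2$. It applies to the last block too, since it holds for all $n'$. The failure probabilities sum to less than $e^{-\lambda}/2$.

Apply Lemma \ref{split}, at level $\lambda+1$, to the partition by blocks and cells. With probability at least $1-e^{-\lambda}$,
\[ n\mathcal R_n\le C\sum_{b\le B}2^{b/\beta_\kappa}\lambda_b^\theta+Cn^{1-\theta}\lambda^\theta\le Cn^{1/\beta_\kappa}\lambda^\theta . \]
$\hfill\Box$

By the Borel--Cantelli lemma, this strategy is also internally consistent.

\section{Heavier tails}
\subsection{A one-stage criterion}

For $\theta>1/2$ we need a finer tool than the depth. In this section $n\ge3$, and $\ell$ denotes a factor $C(\ln n)^C$.

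\begin{definition}
A profile $r$ is \textsl{admissible} at stage $n$ if, for every $f\in\F$, there is $x\in\Delta(\I)$ such that
\[ G(x,g)\le r\big(1+nD(x,f,g)\big)\qquad\text{for all }g\in\F. \]
\end{definition}
For linear $r$, this is a bound on a version of the decision-estimation coefficient of Foster, Kakade, Qian \& Rakhlin \cite{FKQR}. Foster, Rakhlin, Sekhari \& Sridharan \cite{FRSS} used that coefficient to bound the usual external regret with high probability.

\begin{theorem}\label{criterion}
In every finite game, for every profile $r$ and at every stage $n\geq 3$:
\begin{itemize}
\item[i)] if some strategy has external profile $r$, then $r(\ell\lambda)+\sqrt{\ell\lambda/n}$ is admissible;
\item[ii)] if $r$ is admissible, then some strategy with laws in $X$ has internal profile $\ell\big(r(\ell\lambda)+\sqrt{\lambda/n}\big)$.
\end{itemize}
\end{theorem}
Thus, up to logarithmic factors and the term $\sqrt{\lambda/n}$, internal regret against an adaptive Nature can have any tail that external regret can have against i.i.d.\ outcomes.

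\medskip
\noindent\textbf{Proof of i).} Fix $f$. Some $x$ has $\PP_f(\bar\imath_n=x)\ge(n+1)^{-I}$. Given $g$, let $g'=g+(f-g)/n$. Then $f\le ng'$, and $D(x,f,g')\le D(x,f,g)$ by convexity.

Apply Lemma \ref{change} to $f$ and $g'$, with $K=n$, $t=1+nD(x,f,g)$ and $\eta=(n+1)^{-I}$. The event in that lemma cannot contain $\{\bar\imath_n=x\}$. So $G(x,g')\le r(\lambda)+\sqrt{\lambda/n}$ with $\lambda\le Ct\ln^2n$. Finally, $G(x,g)\le G(x,g')+C/n$. $\hfill\Box$

\medskip
\noindent\textbf{Proof of ii).} The difficulty is that Nature may leave a cell before the laws used there have been verified. We deal with it by bringing the laws in gradually.

\smallskip
\textsl{Step 1: the cells.} Let $B=\lceil\log_2n\rceil$ and $\mathcal D=\{1,2,4,\ldots,2^B\}$. A \textsl{design} is a pair $(m,\omega)$, where $m\in\mathcal D^X$ has $\sum_zm_z\ge n$, and $1/\omega^{is}\in\mathcal D$ for all $i,s$. Write $m[i]=\sum_zm_zz^i$, which lies in $[1,Cn]$. Let $Q(m,\omega,\mu)$ be the box with
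\[ q^{is}=\sqrt{\frac{\mu\,\omega^{is}}{m[i]}}+\frac{\mu}{m[i]} . \]
The design \textsl{fits} $f$ if $f\le\omega$ and
\begin{equation}\label{fit}
m_z\,G\big(z,f;Q(m,\omega,\mu)\big)\le2n\,r(C_0\mu)+C_0\qquad\text{for all }z\in X,\ \mu\in\mathcal D.
\end{equation}

We claim that, for a suitable constant $C_0$, every flag $f$ is fitted by a design. Take $x$ from admissibility and write $x=\sum_zp_zz$ as in Lemma \ref{geo} ii). Choose the smallest allowed values $m_z\ge np_z$ and $\omega^{is}\ge f^{is}$. Then $m_z\le2np_z+1$, $nx^i\le m[i]$ and $\omega^{is}\le2f^{is}+1/n$.

Let $g\in\F\cap(f+Q(m,\omega,\mu))$ and $a=\mu/m[i]\ge c/n$. Then $|g^{is}-f^{is}|\le C(\sqrt{af^{is}}+a)$, and so
\[ \big(\sqrt{g^{is}}-\sqrt{f^{is}}\big)^2\le\min\Big\{|g^{is}-f^{is}|,\ \frac{(g^{is}-f^{is})^2}{f^{is}}\Big\}\le Ca . \]
Here the first term is used when $f^{is}\le a$, and the second otherwise. Thus $1+nD(x,f,g)\le C\mu$ and $p_zG(z,g)\le G(x,g)\le r(C\mu)$. This proves the claim.

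There are at most $\ell$ designs. By Lemma \ref{geo} iv), $\F$ splits into at most $\ell$ convex cells, each with a design that fits all its flags.

\smallskip
\textsl{Step 2: the scheme.} Fix a cell with design $(m,\omega)$. For $0\le k\le B$, let $m_z^k=\min\{m_z,2^k\}$ and $n_k=\sum_zm_z^k$. Divide the visits of the prediction to this cell into consecutive phases of lengths $n_0,\ldots,n_B$. These suffice because $n_B\ge n$.

In phase $k$, use $p_t(z)=m_z^k/n_k$, so that $x_t^i=m^k[i]/n_k$. Since $m^k\le m^{k+1}\le2m^k$, these probabilities change by a factor of at most two between consecutive phases.

A \textsl{group} of index $k$ is the set $E$ of visits in phase $k$, or in phases $k$ and $k+1$ together. It satisfies $w(E,z)\le3m_z^k$. For each cell, each group and each $z\in X$, $i$, $s$, use the test
\[ \phi_t=\frac{\mathbf 1\{t\in E\}}{4}\,\frac{p_t(z)}{m_z^k}\,\frac{m^k[i]}{x_t^i}\in[0,1],\qquad v=m^k[i]\,\omega^{is}. \]
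This value of $v$ is valid because $\pi_t\le\omega$ in the cell and
\begin{equation}\label{mass}
\sum_t\phi_tx_t^i=\frac{w(E,z)}{4m_z^k}\,m^k[i].
\end{equation}
There are at most $\ell$ tests. Draw the predictions as in Proposition \ref{calib}, and assume from now on that its event holds at level $\lambda+1$.

\smallskip
\textsl{Step 3: the regret of a group.} Let $E$ be a group of index $k$ whose phase $k$ is complete, so that $w(E,z)\ge m_z^k$. Put $g=f(E,z)$, and let $f$ be the average of the predictions with the same weights. Then $f$ lies in the cell. By (\ref{mass}) and Proposition \ref{calib},
\[ g-f\in Q(m^k,\omega,\mu) \]
for a power of two $\mu$ with $1\le \mu\le\ell\lambda$. If $\mu>2^B$, the announced profile exceeds the largest possible regret once $\ell$ is enlarged. So assume $\mu\in\mathcal D$.

For each $i$, either $m^k[i]=m[i]$, or some $z'\in X$ whose support contains $i$ has $m_{z'}>2^k$. In the second case $m^k[i]\ge c2^k$, and since $\|g-f\|\le1$ we get $\|g^i-f^i\|\le C\sqrt{\mu/2^k}$. In both cases, $g-f$ exceeds the half-widths of $Q(m,\omega,\mu)$ by at most $C\sqrt{\mu/2^k}$. Lemma \ref{geo} iii) and (\ref{fit}) now give
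\begin{align*}
w(E,z)\,G(z,g)&\le3\min\{m_z,2^k\}\Big(G\big(z,f;Q(m,\omega,\mu)\big)+C\sqrt{\mu/2^k}\Big)\\
&\le C\big(n\,r(C_0\mu)+\sqrt{n\mu}\big).
\end{align*}

\textsl{Step 4: conclusion.} A cell with no complete phase has fewer than $|X|$ visits. In every other cell, merge the unfinished phase with the last complete one and keep the earlier phases separate. This partitions the stages into at most $\ell$ sets, each of bounded size or covered by Step 3. Lemma \ref{split}, at level $\lambda+1$, ends the proof. $\hfill\Box$

\subsection{A game where no power of $\ln(1/\delta)$ suffices}

Let $\Gamma'$ be the game $\Gamma_2$ of Example \ref{chain} with one change: the action $a_1^+$ is made blind. It has five actions, nine outcomes and two signals. Flags are still points $u\in[-1,1]^2$, and (\ref{gapchain}) still holds:
\begin{center}
\begin{tabular}{l|ccccc}
action&$o$&$a_1^+$&$a_1^-$&$a_2^+$&$a_2^-$\\ \hline
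gap at $u$&$1$&$(-u_1)^+$&$(u_1)^+$&$(-u_2)^+$&$(u_2)^+$\\
mean signal&$u_1$&$0$&$u_2$&$0$&$0$
\end{tabular}
\end{center}

\begin{theorem}\label{heavy}
In $\Gamma'$, for large $n$, the minimax values of $\EE[R_n^+]$ and $\EE[\mathcal R_n]$ lie between $cn^{-3/7}$ and $\ell n^{-3/7}$. However, for every $\theta\ge1/2$ and all large $n$,
\[ c\,n^{-\alpha(\theta)}\le\Ext_n(\theta)\le\Int_n(\theta)\le\ell\,n^{-\alpha(\theta)},\qquad\alpha(\theta)=\frac{3\theta-1}{7\theta-2}<\frac37 . \]
\end{theorem}
The exponent equals the $1/3$ of (\ref{perchet}) at $\theta=1/2$, and $2/5$ at $\theta=1$. It increases to $3/7$ without reaching it. In $\Gamma_2$ itself, Theorem \ref{main} gives the rate $n^{-3/7}$ with sub-Gaussian tails.

\medskip
\noindent\textbf{Proof.} For signals with means $b$ and $b'$, the squared Hellinger distance is at least $(b-b')^2/4$. It is at most $(b-b')^2$ when $|b|,|b'|\le1/2$. We also note that, for $h=M^{-(2\theta-1)/(4\theta-1)}$ with $M\ge1$,
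\begin{equation}\label{balance}
M^{-1/2}\le h\le1,\qquad M^{3/2}h^{-1/2}=M^{1+\theta}h^{2\theta-1}=M^{1/(1-\alpha(\theta))}.
\end{equation}

\textsl{Lower bounds.} Consider a strategy with external profile $\varepsilon\lambda^\theta$. Put $M=\max\{n\varepsilon,\sqrt n\}$, let $h$ be half the value in (\ref{balance}), and let $f=(h,0)$. Write $\nu(i)$ for the number of plays of action $i$.

We apply Lemma \ref{change} to four flags $g\in[-1/2,1/2]^2$, with $K=3$ and $\eta=1/4$. For any four values $t\geq 1$ fixed in advance, the following implications hold together with positive $\PP_f$-probability:
\[ nD(\bar\imath_n,f,g)\le t\ \Longrightarrow\ nG(\bar\imath_n,g)\le CMt^\theta . \]
\begin{itemize}
\item For $g=f$, take $t=1$. Then $\nu(o)+h\,\nu(a_1^-)\le CM$.
\item The flags $g=(h,\pm\sqrt{h/M})$ differ from $f$ only under $a_1^-$. By the first point we can take $t=C$. Then $\nu(a_2^\mp)\le CM^{3/2}h^{-1/2}$.
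\item The flag $g=(-h,0)$ differs from $f$ only under $o$, so we can take $t=CMh^2$. Then $\nu(a_1^+)\le CM^{1+\theta}h^{2\theta-1}$.
\end{itemize}
The five counts sum to $n$, and $M/h\le2M^{3/2}$. By (\ref{balance}), $M\ge cn^{1-\alpha(\theta)}$. This exceeds $\sqrt n$ for large $n$, so $\varepsilon\ge cn^{-\alpha(\theta)}$.

Suppose instead that $\EE[R_n^+]\le M/n$ against all i.i.d.\ outcomes, with $M\ge\sqrt n$. By Markov's inequality, $Me^\lambda/n$ is an external profile. Repeat the argument with $h=M^{-1/2}/2$. All four values of $t$ are then bounded, and we get $n\le CM^{7/4}$.

\smallskip
\textsl{Upper bounds.} Let $M^{-1/2}\le h\le1$ and $2M/h\le n$. Given a flag $u$, define $x$ as follows. In all cases, put weight $M/n$ on $o$.
\begin{itemize}
\item If $|u_1|\le h$, put $M/(hn)$ on $a_1^-$ and the rest on a bet $a_2^\pm$ with zero gap at $u$.
\item If $|u_1|>h$, put the rest on the bet $a_1^\pm$ with zero gap at $u$.
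\end{itemize}
Let $u'$ be any flag and $\lambda=1+nD(x,u,u')$, so that $|u_1'-u_1|\le2\sqrt{\lambda/M}$. In the first case we also have $|u_2'-u_2|\le2\sqrt{\lambda h/M}$, whence
\[ nG(x,u')\le M+\frac Mh\Big(h+2\sqrt{\lambda/M}\Big)+2n\sqrt{\lambda h/M}. \]
In the second case, the gap of the bet at $u'$ is at most $|u_1'-u_1|$, and it is zero unless $|u_1'-u_1|>h$. The following profile is therefore admissible:
\[ r(\lambda)=\Big(\frac{4M}{n}+2\sqrt{\frac hM}\Big)\sqrt\lambda+2\sqrt{\frac\lambda M}\;\mathbf 1\{4\lambda>Mh^2\}. \]

Its last term is at most $h\,(4\lambda/(Mh^2))^\theta$. Take $M=n^{1-\alpha(\theta)}$ and $h$ as in (\ref{balance}); then $2M/h\le n$ for large $n$, and $r(\lambda)\le CM\lambda^\theta/n$. Theorem \ref{criterion} ii) gives $\Int_n(\theta)\le\ell n^{-\alpha(\theta)}$.

For the expectation, let $\ell_0$ be the factor in Theorem \ref{criterion} ii). Take $M=n^{4/7}$ and $h=2\sqrt{\ell_0\ln n/M}$. The indicator in $r(\ell_0\ln n)$ vanishes. So $\mathcal R_n\le\ell n^{-3/7}$ with probability at least $1-1/n$, and $\mathcal R_n$ is always bounded. $\hfill\Box$

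\medskip
The idea of reading one coordinate at a fixed cost and another at a variable cost comes from Lattimore's game \cite[Section 5]{Lat}, which also has minimax exponent $3/7$. What is new here is the curve $\alpha(\theta)$.

\section{Concluding remarks}

\subsection{Games with few ties}
The intermediate rates require ties between best responses on a set of flags with nonempty interior.

\begin{corollary}
If the flags with a unique best response are dense in $\F$, then $\kappa\in\{1,\infty\}$. In such a game, the rate in (\ref{perchet}) is either optimal or can be replaced by $n^{-1/2}$.
\end{corollary}
\textbf{Proof.} Suppose $\kappa\ge2$. If $f$ has a unique best response $z$, then $z\in X$, $A_1(f)=\supp z$, and $A_2(f)\ne\emptyset$ forces $z\in BR(f|\supp z)$. By (\ref{verify}), this last condition is closed in $f$. As $X$ is finite, every flag satisfies it for some $z$. Then $\supp z\subset A_k(f)$ for all $k$, by induction. $\hfill\Box$

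\subsection{Exponential decay}
\begin{corollary}
A game has infinite depth if and only if some strategy has the following property: for each $\epsilon>0$ there is $c_\epsilon>0$ such that, for all large $n$, $\PP(R_n>\epsilon)\le e^{-c_\epsilon n}$ against every strategy of Nature.
\end{corollary}
\textbf{Proof.} If $\kappa=\infty$, use Theorem \ref{main} ii) with $\theta=1/2$. Conversely, the smallest external profiles $r_n$ of such a strategy satisfy $r_n(\lambda_n)\to0$ whenever $\lambda_n=o(n)$. If $\kappa$ were finite, each $t_k$ in Proposition \ref{lower} would be $o(n)$, contradicting $t_{\kappa+1}=n$. $\hfill\Box$

\subsection{Open questions}
We have not classified rates faster than $n^{-1/2}$. Games of infinite depth include both Matching Pennies with full monitoring, where $n^{-1/2}$ is optimal, and games with no regret at all. For $\theta>1/2$, Theorem \ref{criterion} loses logarithmic factors and uses the horizon, and we do not know which exponent curves $\alpha(\theta)$ can occur. Finally, we make no claim about the size of the constants or about computational efficiency.

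\appendix
\section{Proofs of technical results}

\subsection{Proof of Lemma \ref{geo}}\label{appgeo}
We use Hoffman's bound \cite{Hof}: for each matrix $H$ there is $C_H$ such that, whenever $\{w;\ Hw\le b\}$ is nonempty, every point $w_0$ is within $C_H\|(Hw_0-b)^+\|$ of it. Write $Y_f=\{y\in\Delta(\J);\ \mathbf s(y)=f\}$.

\smallskip
ii) The direction of an edge of $Y_f$ is determined by the support of its interior points. So the edges of all the polytopes $Y_f$ have only finitely many directions $d$. Classify the points $x\in\Delta(\I)$ by the signs ($+$, $0$ or $-$) of the numbers $\rho(x,d)$.

A vertex of $Y_f$ minimizes $\rho(x,\cdot)$ if and only if this function decreases along no incident edge. That property depends only on the class of $x$. Hence every $W(\cdot,f)$ is linear on the closure of every class. These closures are polytopes, and we let $X$ be the set of all their vertices.

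\smallskip
i) $W(x,\cdot)$ is the value of a linear program as a function of its right-hand side, so it is convex and piecewise affine. By Hoffman's bound, every point of $Y_f$ is within $C\|f-g\|$ of $Y_g$, which gives the Lipschitz property. By ii), $V=\max_{z\in X}W(z,\cdot)$ inherits all three properties.

\smallskip
iii) The polytope $\F\cap(f+Q)$ contains $f$ and is defined by a matrix that depends on neither $f$ nor $Q$. The flag $g$ violates its inequalities by at most $\epsilon$. Apply Hoffman's bound and i).

\smallskip
iv) The set of $f$ with $G(z,f;Q)>\gamma$ is the projection of
\[ \{(f,g)\in\F^2;\ g-f\in Q,\ G(z,g)>\gamma\}. \]
By i), this is a union of at most $C$ sets, each defined by at most $C$ strict or weak linear inequalities. By Fourier--Motzkin elimination, the same is true of the projection. So the $k$ conditions depend only on the signs of at most $Ck$ affine functions on $\mathbb R^{IS}$. The associated arrangement of hyperplanes has $O(k^{IS})$ relatively open faces, and their intersections with $\F$ are the required cells. $\hfill\Box$

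\subsection{Proof of Lemma \ref{change}}\label{appchange}
Let $E$ be the event in the statement, and put $\lambda_0=1+(11t+2\ln(1/\eta))\ln K$.

We first show that $\PP_g(E)\le e^{-\lambda_0}$. For a vertex $y$ of $Y_g$,
\[ V(g)-\rho(\bar\imath_n,y)=R_n+\big(V(g)-V(\bar f_n)\big)+\big(\bar\rho_n-\rho(\bar\imath_n,y)\big). \]
Let the outcomes be i.i.d.\ with law $y$. By the profile, the Lipschitz property of $V$ and the Hoeffding--Azuma inequality, the right side exceeds $r(\lambda)+\sqrt{\lambda/n}$ with probability at most $Ce^{-c\lambda}$. The left side depends only on the actions, so the same bound holds under $\PP_g$.

Now $G(\bar\imath_n,g)$ is the maximum of the left side over at most $2^J$ vertices. A union bound gives $\PP_g(E)\le e^{-\lambda_0}$, provided the constant in the definition of $\lambda$ is large enough.

Next, let $\zeta=1/\ln K\le1$. For $0\le w\le K$,
\[ w^{1+\zeta}-1-(1+\zeta)(w-1)\le11(\sqrt w-1)^2 . \]
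Indeed, for $w\le4$, the inequality $w^\zeta\le1+\zeta(w-1)$ bounds the left side by $(w-1)^2\le9(\sqrt w-1)^2$. For $4\le w\le K$, the left side is at most $ew\le4e(\sqrt w-1)^2$.

Take $w=f^{is}/g^{is}$ and average with respect to $g^i$. This gives, for each pure action $i$,
\[ \sum_{s:\,g^{is}>0}g^{is}\big(f^{is}/g^{is}\big)^{1+\zeta}\le\exp\big(11D(i,f,g)\big). \]
Hence the likelihood ratio $\Lambda=\prod_{u\le n}f^{i_us_u}/g^{i_us_u}$ satisfies
\[ \EE_g\Big[\Lambda^{1+\zeta}\exp\big(-11nD(\bar\imath_n,f,g)\big)\Big]\le1 . \]
By H\"older's inequality,
\[ \PP_f(E)^2\le\PP_f(E)^{1+\zeta}\le\EE_g\big[\Lambda^{1+\zeta}\mathbf 1_E\big]\,\PP_g(E)^\zeta\le e^{11t-\zeta\lambda_0}<\eta^2 . \]
$\hfill\Box$

\end{document}
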